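\documentclass[pmlr]{jmlr}

\usepackage{amsmath}
\usepackage{mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\coins}{\{0,1\}^N}
\newcommand{\Concepts}{\mathcal{C}}
\newcommand{\indicator}[1]{\mathbb{I}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\lspan}{\mathrm{span}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\dist}{\mathrm{dist}}

\jmlryear{2027}
\jmlrworkshop{Preprint}

\title[Efficient Private Learning with Imperfect Randomness]{Efficient Private Learning with Imperfect Randomness: a Computational Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We study whether efficient differentially private learning can be based on a Santha--Vazirani source: a sequence of coins, each of which may have a small bias that depends on the earlier ones.
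Such coins suffice to simulate BPP and to answer a low-sensitivity query privately.
We prove that, under the SXDH assumption, they do not suffice for efficient private learning.
We construct concept classes, indexed by a public parameter, that are distribution-free PAC learnable in polynomial time with pure differential privacy if the coins are fair.
For every constant bias, however, the privacy of every polynomial-time learner, proper or not, is broken by an efficient source and an efficient test.
For a simpler search problem, DDH suffices and no public parameter is needed.
Both results rest on an unconditional theorem: if privacy survives biased coins, then the coins and all but one of the records confine the output to a short list, with high probability.
On the positive side, we show that every efficient replicable learner yields an efficient private learner that tolerates biased coins.
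\end{abstract}

\begin{keywords}
differential privacy, PAC learning, Santha--Vazirani sources, computational hardness, replicability
\end{keywords}

\section{Introduction}
\label{sec:intro}
Imagine that a hospital asks you to train a classifier on its patient records and to publish the result.
You choose a differentially private learner, prove that it protects every patient, and get ready to run it.
Then an engineer tells you that the random number generator is slightly off.
Each bit is equal to one with a probability between 49\% and 51\%, and nobody knows how this probability depends on the earlier bits.
Does your guarantee still hold?
If not, is there another learner for which it does?
And will that learner finish in a reasonable amount of time?

In this paper, we consider these questions for the standard model of such a generator, which is due to \citet{sv}.
No deterministic procedure extracts a nearly fair bit from it.
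It nevertheless suffices to simulate every bounded-error polynomial-time decision algorithm \citep{vv,cg}, although it does not suffice for encryption \citep{dops,acmps}.
\citet{dlmv} showed that differential privacy escapes the latter impossibility: a low-sensitivity query can be answered privately with a Santha--Vazirani source, by a mechanism that is quite different from the usual ones.
Later work studied other classes of sources \citep{dy}, the number of fair coins that privacy requires \citep{csv,hm,gkkm,kp}, and the empirical effect of degraded generators \citep{fabrello}.
To our knowledge, it has remained open whether the simulation theorem for decision algorithms has a private counterpart.
In particular, can everything that is privately learnable in polynomial time \citep{klnrs} still be learned privately in polynomial time if the coins are slightly biased?

We show that the answer is no, under standard cryptographic assumptions.
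We first prove that a mechanism whose privacy survives biased coins is \emph{list stable}: given the coins and all records but one, its output almost always lies in a list of polynomial length (Theorem~\ref{th:list}).
Distances between distributions on short lists can be estimated efficiently, so such a mechanism cannot pass on information that is computationally hidden in its input.
We use this to obtain a separation for a search problem (Theorem~\ref{th:line}), and then for distribution-free PAC learning of classes with a public parameter (Theorems~\ref{th:learner} and~\ref{th:hard}).
The lower bounds hold for every constant bias, for improper learners, for a logarithmic privacy loss, and even if privacy is only required against efficient sources and tests.
Finally, we show that replicable learners can be made to tolerate biased coins (Theorem~\ref{th:replicable}), which implies that the obstacle for our classes is purely computational.

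The closest earlier separation is that of \citet{bun}, who use rerandomizable encryption to construct a statistical task that is easy to solve privately but hard to solve replicably.
We borrow their idea that rerandomization provides privacy without providing a canonical output.
Their result does not imply ours, because Theorem~\ref{th:replicable} goes from replicability to tolerance of bias, and no efficient converse is known to us.
Our result also differs from that of \citet{bz}, whose concept class is already hard to learn privately with fair coins.

\section{Private Learning: Setting and Notation}
\label{sec:setting}
A dataset \(D\) is a sequence of \(n\) records from a finite set, and two datasets are neighbors if they differ in at most one position.
A mechanism \(M\) maps a dataset \(D\) and a string of coins \(r\in\coins\) to an output \(M(D,r)\), which is a bit string of fixed length.
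Its size is the size of a Boolean circuit that computes it, counting inputs and outputs.
For a distribution \(R\) on \(\coins\), we write \(R(M(D)\in B)\) for the probability that \(M(D,r)\in B\) if \(r\) is drawn from \(R\).
The uniform distribution is denoted by \(U\) and the first \(t\) coins by \(r_{\le t}\).
The mechanism is \((\eps,\delta)\)-private with respect to \(R\) if
\begin{equation}
\label{eq:dp}
R(M(D')\in B)\le e^{\eps}R(M(D)\in B)+\delta
\end{equation}
for all neighbors \(D,D'\) and all sets of outputs \(B\).
For \(R=U\), this is ordinary differential privacy \citep{dmns}, which is called pure if \(\delta=0\).

In PAC learning, a record is a labeled example \((X,y)\) and the output describes a Boolean circuit \(h\), the hypothesis; a malformed output is read as the zero function.
We say that \(M\) \((\alpha,\beta)\)-learns a class \(\Concepts\) of Boolean functions if, for every \(c\in\Concepts\) and every distribution of \(X\), given \(n\) independent examples \((X,c(X))\), it returns an \(h\) with \(\Pr(h(X)\ne c(X))\le\alpha\) with probability at least \(1-\beta\).
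Unless we say otherwise, this refers to fair coins.
We write \(M(P^n)\) for the distribution of the output if the records are drawn independently from \(P\) and the coins are fair, and \(\TV\) for the total variation distance.

Our hard problems are indexed by a size parameter \(\lambda\ge3\).
For each \(\lambda\), we fix a cyclic group \(G\) of prime order \(p\ge2^{\lambda}\) and a generator, which are known to all algorithms.
Group elements have unique and efficiently recognizable encodings of length \(\mathrm{poly}(\lambda)\), and the group operation is efficient.
We write \([x]\) for the \(x\)-th power of the generator, and extend this to vectors componentwise.
Given \([v]\) and \([v']\), one can thus compute \([tv+t'v']\) for any known \(t,t'\in\Zp\).
A function of \(\lambda\) is negligible if it vanishes faster than every inverse polynomial.
The Decisional Diffie--Hellman (DDH) assumption says that circuits of polynomial size have negligible advantage in distinguishing \(([x],[y],[xy])\) from \(([x],[y],[z])\), for uniform \(x,y,z\in\Zp\).
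We use it in the following form.
\begin{itemize}
\item[(\(*\))] Let \(V\) be a two-dimensional subspace of \(\Zp^2\) or \(\Zp^3\) that is chosen by the distinguisher, and let \(v\) be uniform on \(V\setminus\{0\}\). Given \([v]\) and \([v']\), the case where \(v'\) is uniform on \(\lspan(v)\) is indistinguishable from the case where \(v'\) is uniform on \(V\).
\end{itemize}
This follows by applying a random linear bijection \(\Zp^2\to V\) to \((1,x)\) and \((y,z)\).
For PAC learning we need three such groups \(G_1,G_2,G_3\) of the same order, with notation \([x]_1,[x]_2,[x]_3\), and an efficient pairing that maps \([x]_1\) and \([y]_2\) to \([xy]_3\).
The Symmetric External Diffie--Hellman (SXDH) assumption says that DDH holds in both \(G_1\) and \(G_2\).

We describe our algorithms in terms of polynomially many draws, each of which is uniform on \(\Zp\) or follows an explicit list of rational probabilities.
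If every draw is implemented with a sufficiently large polynomial number of fair coins, the probability of each execution changes by a factor that is exponentially close to one.
We leave room for this by proving \((\eps/2,0)\)-privacy wherever we claim \((\eps,0)\)-privacy.

\section{Robustness of a Privacy Guarantee}
\label{sec:robustness}
The coins of a mechanism describe a path in a binary tree, and fair coins give weight one half to both edges below each node.
To model an imperfect generator, we allow the weights at every node to be perturbed separately.
For a string \(v\), let \(R(v)\) be the probability that the coins start with \(v\).
\begin{definition}
\label{def:source}
Let \(\gamma\in(0,1)\).
A distribution \(R\) on \(\coins\) is a \emph{\textbf{\(\gamma\)-source}} if \(\min\{R(v0),R(v1)\}\ge\frac{1-\gamma}{2}R(v)\) for all strings \(v\) of length less than \(N\).
A mechanism is \emph{\textbf{\(\gamma\)-robustly \((\eps,\delta)\)-private}} if it is \((\eps,\delta)\)-private with respect to every \(\gamma\)-source.
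\end{definition}
These are the sources of \citet{sv} and, for \(\delta=0\), the privacy notion of \citet{dlmv}.
The same source appears on both sides of Equation~\eqref{eq:dp}, so it does not know which of the two datasets is used.
The constraints on \(R\) are linear, so a mixture of \(\gamma\)-sources is again a \(\gamma\)-source.

One might object that most sources, and most sets \(B\), are too complex to be a realistic threat.
Our lower bounds will therefore provide violations of the following concrete kind.
\begin{definition}
\label{def:attack}
A \emph{\textbf{\((\gamma,\eps)\)-attack of size \(S\)}} on \(M\) consists of neighbors \(D,D'\), a \(\gamma\)-source \(R\) that is sampled from fair coins by a circuit of size at most \(S\), and a set \(B\) that is decided by a circuit of size at most \(S\), such that
\(R(M(D')\in B)>e^{\eps}R(M(D)\in B)+1/S\).
\end{definition}
Attacks of polynomial size rule out \(\gamma\)-robust \((\eps,\delta)\)-privacy for every negligible \(\delta\).

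So, what does a mechanism without such attacks look like?
\citet{dlmv} showed that robust privacy requires consistent sampling: two runs on neighboring datasets with the same coins should usually agree.
This cannot give us a lower bound, as we will see in Section~\ref{sec:line}.
We also need to control what happens if the two runs disagree.
\begin{definition}
\label{def:list}
A mechanism \(M\) is \emph{\textbf{\((L,\tau)\)-list stable}} if there are sets \(\Lambda(D,r)\) of at most \(L\) outputs such that, for all neighbors \(D,D'\) and uniform \(r\), the probability that \(M(D',r)\notin\Lambda(D,r)\) is at most \(\tau\).
\end{definition}
Note that a single list has to serve all neighbors of \(D\), of which there may be exponentially many.
\begin{theorem}
\label{th:list}
Let \(\gamma,\tau\in(0,1)\), \(\eps\ge0\) and \(L\coloneqq8(N+1)(4e^{\eps}/\tau)^{7/\gamma}\).
If \(M\) is not \((L,\tau)\)-list stable, then there are neighbors \(D,D'\), a \(\gamma\)-source \(R\) and a set \(B\) such that
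\begin{equation}
\label{eq:gap}
R(M(D')\in B)>e^{\eps}R(M(D)\in B)+\frac{\tau}{32L}.
\end{equation}
If \(M\) has size \(s\), these can be chosen to form a \((\gamma,\eps)\)-attack of size \((se^{\eps}/\tau)^{C}\), where \(C\) only depends on \(\gamma\).
\end{theorem}
\begin{proof}
Let \(K\coloneqq e^{\eps}\), and choose \(\rho\) such that \(1-\rho\) is a power of two in \((\gamma/10,\gamma/5]\).
Then \(\rho^5\ge1-\gamma\) and \(4/5\le\rho\le e^{-\gamma/10}\).
Let \(d\ge1\) be the smallest integer with \(\rho^d\le\tau/(4K)\), and let \(\theta\coloneqq2^{-d}\).
Since \(d\le1+(10/\gamma)\ln(4K/\tau)\) and \(10\ln2<7\), we have that \(4(N+1)/\theta\le L\).
Consider the outputs that are likely at some point during the run on \(D\):
\begin{equation}
\Lambda(D,r)\coloneqq\big\{z\colon U(M(D)=z\mid r_{\le t})\ge\theta/4\text{ for some }t\in\{0,\dots,N\}\big\}.
\end{equation}
Each \(t\) contributes at most \(4/\theta\) outputs, so \(|\Lambda(D,r)|\le L\).
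By assumption, there are therefore neighbors \(D,D'\) for which \(F\coloneqq\{r\colon M(D',r)\notin\Lambda(D,r)\}\) satisfies \(U(F)>\tau\).

Let \(\zeta\) be a power of two in \((1/(4L),1/(2L)]\), and let \(B\) be the set of outputs that satisfy \(\log_2(1/\zeta)\) independent and uniformly random affine equations over \(\mathbb{Z}_2\).
The events \(z\in B\) then have probability \(\zeta\) and are pairwise independent.
Let \(A\coloneqq\{r\colon M(D,r)\in B\}\) and \(A'\coloneqq\{r\colon M(D',r)\in B\}\).
For every \(B\), Lemma~\ref{lem:source} in Appendix~\ref{app:source} provides a function \(g\colon\coins\to\{1,\rho,\dots,\rho^d\}\) such that the distribution \(R_0\) proportional to \(g\) is a \(\gamma\)-source, \(g=\rho^d\) on \(A\), and \(g(r)=1\) whenever \(U(A\mid r_{\le t})<\theta/2\) for all \(t\).

Now fix \(r\in F\), let \(z\coloneqq M(D',r)\), and condition on \(z\in B\).
For every \(t\),
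\begin{equation}
U(A\mid r_{\le t})=U(M(D)=z\mid r_{\le t})+\sum_{z'\in B\setminus\{z\}}U(M(D)=z'\mid r_{\le t}).
\end{equation}
The first term is less than \(\theta/4\) because \(r\in F\).
The second has conditional mean at most \(\zeta\), by pairwise independence.
By Markov's inequality, the conditional probability that it reaches \(\theta/4\) for some \(t\) is at most \(4(N+1)\zeta/\theta\le L\zeta\le1/2\).
Hence, with probability at least \(\zeta/2\) over \(B\), we have both \(r\in A'\) and \(g(r)=1\).
On the other hand, every \(r\) belongs to \(A\) with probability \(\zeta\).
Averaging over \(B\) and over uniform \(r\), we find that
\begin{equation}
E\big[g\,(\indicator{A'}-K\indicator{A})\big]>\frac{\tau\zeta}{2}-K\rho^d\zeta\ge\frac{\tau\zeta}{4}>\frac{\tau}{16L}.
\end{equation}
Fix a \(B\) for which this holds.
Since \(g\le1\), it follows that \(R_0(A')-KR_0(A)>\tau/(16L)\).

To sample the source, draw a uniform \(r\) and accept it with probability \(g(r)\), which is a dyadic rational.
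After \(\lceil\rho^{-d}\ln(64KL/\tau)\rceil\) rejections, return a fresh uniform string instead.
The result is a mixture \(R=(1-\eta)R_0+\eta U\) with \(\eta\le\tau/(64KL)\), and hence a \(\gamma\)-source.
It satisfies \(R(A')-KR(A)>\frac34\cdot\frac{\tau}{16L}-\frac{\tau}{64L}=\frac{\tau}{32L}\), which is Equation~\eqref{eq:gap}.
Finally, \(\rho^{-d}\le5K/\tau\), the sets \(B\) and \(A\) have circuits of size \(\mathrm{poly}(s,\log L)\), and the exponent of \(g\) has a circuit of size \(\mathrm{poly}(s,L)\) by Lemma~\ref{lem:source}.
Since \(N\le s\), the attack has the stated size.
\end{proof}

List stability is useful because it has a consequence that can be checked efficiently.
Consider two distributions \(P\) and \(Q\) of records, an integer \(T\) and a position \(i\).
Draw the records before position \(i\) from \(Q\), draw those after it from \(P\), and draw fair coins.
Keeping all of these fixed, run \(M\) with \(T\) independent \(i\)-th records from \(P\), and with \(T\) independent \(i\)-th records from \(Q\).
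Let \(\hat\nu_i\) and \(\hat\nu_i'\) be the two empirical distributions of the outputs, and let
\begin{equation}
\label{eq:delta}
\Delta_T(M;P,Q)\coloneqq E\Big[\sum_{i=1}^n\TV(\hat\nu_i,\hat\nu_i')\Big].
\end{equation}
\begin{theorem}
\label{th:transfer}
For every \(\gamma\in(0,1)\) there is a constant \(C\) such that the following holds for every \(\eps\ge0\), every mechanism \(M\) of size at most \(s\), and \(T\coloneqq\lceil(se^{\eps})^C\rceil\).
\begin{itemize}
\item[(a)] For all \(P\) and \(Q\), we have that \(\TV(M(P^n),M(Q^n))\le\Delta_T(M;P,Q)\).
\item[(b)] If \(M\) has no \((\gamma,\eps)\)-attack of size \(T\), then \(\Delta_T(M;P,P)\le1/100\) for all \(P\).
\end{itemize}
\end{theorem}
\begin{proof}
Let \(\pi_i\) be the distribution of the output if the first \(i\) records are drawn from \(Q\) and the others from \(P\).
Then \(E[\hat\nu_i]=\pi_{i-1}\) and \(E[\hat\nu_i']=\pi_i\), so \(\TV(\pi_{i-1},\pi_i)\le E[\TV(\hat\nu_i,\hat\nu_i')]\) by convexity.
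Summing over \(i\) proves (a).

For (b), let \(\tau\coloneqq1/(400n)\) and let \(L\) be as in Theorem~\ref{th:list}.
For \(C\) large enough, that theorem shows that \(M\) is \((L,\tau)\)-list stable, and \(T\ge(200n)^2L\).
Fix \(i\), and condition on the coins \(r\) and on the other records.
Complete these records to a dataset \(D\) by placing one arbitrary, fixed record in position \(i\), and let \(\Lambda\coloneqq\Lambda(D,r)\).
Since \(Q=P\), both \(\hat\nu_i\) and \(\hat\nu_i'\) are based on \(T\) independent draws from the same distribution \(\nu\).
By the triangle inequality, the conditional mean of \(\TV(\hat\nu_i,\hat\nu_i')\) is at most
\begin{equation}
\sum_zE\,|\hat\nu_i(z)-\nu(z)|\le\sum_{z\in\Lambda}\sqrt{\nu(z)/T}+2\nu(\Lambda^c)\le\sqrt{L/T}+2\nu(\Lambda^c).
\end{equation}
The coins are independent of the records, so list stability gives \(E[\nu(\Lambda^c)]\le\tau\).
Hence \(\Delta_T(M;P,P)\le n(\sqrt{L/T}+2\tau)\le1/100\).
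\end{proof}
If \(s\) and \(e^{\eps}\) are polynomial in \(\lambda\), and \(P\) and \(Q\) can be sampled efficiently, then \(\Delta_T\) is the mean of an efficiently samplable variable in \([0,n]\).
By Hoeffding's inequality, it can be estimated in polynomial time to within any constant, with error probability \(2^{-\lambda}\).
Consequently, it also has to be small if \(P\) and \(Q\) merely \emph{appear} to be equal.
We now apply this to two problems.

\section{Lines in the Exponent}
\label{sec:line}
Our first problem is as follows.
The records are elements \([x_1],\dots,[x_n]\) of \(G^2\) with \(x_i\ne0\).
If all \(x_i\) lie on the same line \(\ell\) through the origin of \(\Zp^2\), the mechanism should return some \([z]\) with \(z\in\ell\setminus\{0\}\).
We say that it \emph{finds lines} if it does so with probability at least \(1/2\) on each such dataset, with fair coins.
Without privacy this is trivial, since any record will do.
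\begin{theorem}
\label{th:line}
\begin{itemize}
\item[(a)] For rational \(\eps\in(0,1]\) and \(n\ge1+32\eps^{-1}\ln p\), there is a polynomial-time mechanism that finds lines and is \((\eps,0)\)-private with fair coins.
\item[(b)] Assume DDH. Let \(\gamma\in(0,1)\) and \(\eps=O(\log\lambda)\), and let \((M_\lambda)\) be mechanisms of polynomial size. For all sufficiently large \(\lambda\), if \(M_\lambda\) finds lines, then it has a \((\gamma,\eps)\)-attack of polynomial size.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), we adapt the parity learner of \citet{klnrs}.
With probability \(1/4\), return a uniform element of \(G^2\).
Otherwise, select each record independently with probability \(q\coloneqq\eps/16\), and return \([\sum_it_ix_i]\), where the sum is over the selected records and the \(t_i\) are uniform.
This is uniform on the span of the selected records.
Since \((1-q)^{n-1}\le p^{-2}\), the mechanism succeeds with probability at least \(\frac34(1-p^{-2}-p^{-1})\ge\frac12\).

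To prove privacy, fix a position \(i\) and an output \(z\).
Let \(f\ge p^{-2}/4\) be the probability of \(z\) if record \(i\) is never selected; this does not depend on \(x_i\).
If some other record is selected, then adding \(x_i\) either leaves the span unchanged or turns it into \(\Zp^2\), in which case \(z\) has probability \(p^{-2}\).
With probability at most \(p^{-2}\), no other record is selected.
The probability of \(z\) therefore lies between \((1-q)f\) and \(f+\frac34q\cdot2p^{-2}\le(1+6q)f\).
The ratio of these bounds is at most \(e^{8q}=e^{\eps/2}\).

For (b), let \(T\) be as in Theorem~\ref{th:transfer}, and suppose that \(M=M_\lambda\) finds lines but has no \((\gamma,\eps)\)-attack of size \(T\).
Given a challenge \([v],[v']\) as in (\(*\)) with \(V=\Zp^2\), let \(P\) be the distribution of \([x]\) for a uniform nonzero \(x\in\lspan(v,v')\), and let \(Q\) be that for a uniform nonzero \(x\in\Zp^2\).
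Both can be sampled efficiently.
If \(v'\) is uniform on \(\Zp^2\), then \(P=Q\) with probability \(1-1/p\), and then \(\Delta_T(M;P,Q)\le1/100\).
In the other case, \(\ell=\lspan(v,v')\) is uniform among the \(p+1\) lines.
The sets \(\ell\setminus\{0\}\) are disjoint, so \(M(Q^n)\) gives probability more than \(1/4\) to at most three of them, whereas \(M(P^n)\) gives probability at least \(1/2\) to \(\ell\setminus\{0\}\).
For all other lines, Theorem~\ref{th:transfer}(a) yields \(\Delta_T(M;P,Q)\ge1/4\).
Estimating \(\Delta_T\) thus distinguishes the two cases with advantage close to one.
By DDH, this can only happen for finitely many \(\lambda\).
\end{proof}
If separate coins are reserved for each record, two runs of the mechanism in (a) on neighboring datasets agree unless the differing record is selected.
So, agreement of most runs is easy to achieve here, and what makes the problem hard is list stability.

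\section{Concept Classes}
\label{sec:pac}
PAC learning poses two further difficulties.
First, a hypothesis can be tested efficiently, so one that is accurate for a distribution is also accurate for every distribution that looks the same.
We will have to show that it nevertheless contains hidden information.
For this we use secret keys that can be refreshed within a subspace, and secretly shrink that subspace, as in cryptography against continual leakage \citep{bkkv,dhlw}.
We then test the hypothesis on malformed inputs, as in the hash proof systems of \citet{cs}.
Second, the class should be easy to learn for \emph{every} distribution.
For this we let each positive example carry shares of the key, in such a way that two sufficiently different examples reveal it.

A \emph{parameter} is a triple \(\sigma=([a]_1,[w]_2,[w']_2)\), where \(a\in\Zp^3\setminus\{0\}\) and \((w,w')\) is a basis of \(a^{\perp}\coloneqq\{v\in\Zp^3\colon\ip{a}{v}=0\}\).
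Let \(b\) be the length of the encoding of an element of \(G_1^3\), and let \(\iota_j(x)\) be the \(j\)-th bit of the encoding of \([x]_1\).
An instance is a tuple
\begin{equation}
X=\big([x]_1,[m]_3,[v_1]_2,\dots,[v_b]_2\big),\quad\text{with }x,v_1,\dots,v_b\in\Zp^3\text{ and }m\in\Zp.
\end{equation}
A \emph{key} is a tuple \(k=(k_0,k_1,\dots,k_b)\) of vectors in \(\Zp^3\).
We let \(c_k(X)=1\) if and only if
\begin{equation}
\label{eq:concept}
x\in\lspan(a),\qquad m=\ip{x}{k_0},\qquad v_j\in k_j+\iota_j(x)k_0+a^{\perp}\ \text{ for all }j\in\{1,\dots,b\},
\end{equation}
and we let \(\Concepts_\sigma\) be the class of all \(c_k\).
The first condition says that \(\ip{x}{w}=\ip{x}{w'}=0\), and the last one can be checked by taking inner products with \(a\).
The pairing therefore allows us to evaluate \(c_k\) efficiently from \(\sigma\) and \([k]_2\).
The function \(c_k\) only depends on the components of \(k\) modulo \(a^{\perp}\).

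\begin{theorem}
\label{th:learner}
There is an algorithm that, given any parameter \(\sigma\) and rational \(\alpha,\beta,\eps\in(0,1)\), is \((\eps,0)\)-private with fair coins and \((\alpha,\beta)\)-learns \(\Concepts_\sigma\).
It uses \(O\big((b\log p+\log(1/\beta))/(\alpha\eps)\big)\) examples and runs in polynomial time.
\end{theorem}
\begin{proof}
We use sample-and-aggregate \citep{nrs} with the exponential mechanism \citep{mt}.
Let the \emph{tag} of an instance be \(([x]_1,[m]_3,[\ip{a}{v_1}]_3,\dots,[\ip{a}{v_b}]_3)\).
The value of a concept only depends on the tag, and its positive instances with the same \(x\) all have the same tag.
We use three kinds of hypotheses: the zero function; the indicator of a single tag; and a concept \(c_k\), described by \([k]_2\).
The \emph{name} of a hypothesis consists of its kind together with, for the second kind, the tag and, for the third kind, \(([\ip{a}{k_j}]_3)_{j=0}^b\).
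Names can be computed efficiently, and hypotheses with the same name are equal as functions.

Let \(\mu\) be the distribution that picks one of the three kinds uniformly and then a uniform description of that kind.
Every name has a known probability under \(\mu\), which is at least \(1/(3p^{b+4})\).
Given one hypothesis, we can efficiently sample from \(\mu\) conditional on its name.
For the third kind, this is done by adding independent uniform combinations of \(w\) and \(w'\) to all \(k_j\), in the exponent; here we use that \(w\) and \(w'\) span \(a^{\perp}\).

Split the data into \(t\) batches of \(2\lceil4/\alpha\rceil\) examples, and let each batch propose a hypothesis as follows.
If it has fewer than two positive examples, it proposes zero.
If it has at least two and they all have the same \(x\), it proposes the indicator of the tag of the first one.
Otherwise, it takes two positive instances \(X,X'\) and a position \(j\) with \(\iota_j(x)=1\) and \(\iota_j(x')=0\), and proposes the concept with key \(\hat k_0\coloneqq v_j-v_j'\) and \(\hat k_l\coloneqq v_l-\iota_l(x)\hat k_0\) for \(l\ge1\), computed in the exponent.
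Let \(\#(h)\) be the number of proposals that have the same name as \(h\).
The learner returns \(h\) with probability proportional to
\begin{equation}
\mu(h)(1+\eps/4)^{\#(h)}=\mu(h)+\mu(h)\big((1+\eps/4)^{\#(h)}-1\big).
\end{equation}
By the right-hand side, this is a mixture, with known weights, of \(\mu\) and of at most \(t\) conditional distributions of \(\mu\), one for each proposed name.
It can thus be sampled efficiently.
Changing one record of an arbitrary dataset changes each \(\#(h)\) by at most one, and hence each output probability by a factor of at most \((1+\eps/4)^2\le e^{\eps/2}\).

It remains to prove accuracy, so suppose that the examples are labeled by \(c_k\).
By Equation~\eqref{eq:concept}, a proposal of the third kind then has the same name as \(c_k\).
Every proposal therefore makes at most one mistake on its batch, and so makes none on one of the two halves.
Hence, a fixed name with error larger than \(\alpha\) is proposed with probability at most \(2e^{-4}<1/16\).

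Next, we show that some name is proposed with probability at least \(1/4\).
This is clear if positive examples have probability zero.
Otherwise, let \(\pi\) be the distribution of \(x\) given a positive label, and let \(x^*\) maximize \(\pi\).
A proposal of the second kind with \(x\ne x^*\) requires the first two positive examples to share this \(x\).
This has probability at most \(\sum_{x\ne x^*}\pi(x)^2\le\pi(x^*)(1-\pi(x^*))\le1/4\).
Only three other names can be proposed, which proves the claim.

There are at most \(3p^{b+4}\) names.
Let \(t\) be a sufficiently large multiple of \((b\log p+\log(1/\beta))/\eps\).
By Hoeffding's inequality and a union bound, with probability at least \(1-\beta/4\), all counts are within \(t/32\) of their means.
Some name then has a count of at least \(7t/32\), whereas all inaccurate names have a count of at most \(3t/32\).
In that case, the output is inaccurate with probability at most \(3p^{b+4}(1+\eps/4)^{-t/8}\le\beta/4\).
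\end{proof}

We now turn to the lower bound.
A learner of polynomial size is a sequence of circuits of polynomial size with inputs \(\sigma\), \(D\) and \(r\), and we write \(M_\sigma\) for the mechanism that is obtained by fixing \(\sigma\).
\begin{theorem}
\label{th:hard}
Assume SXDH.
Let \(\gamma\in(0,1)\) and \(\eps=O(\log\lambda)\), and let \(M\) be a learner of polynomial size.
Then there is a polynomially bounded \(T\) such that, for all but a negligible fraction of the parameters \(\sigma\), either \(M_\sigma\) does not \((1/8,1/8)\)-learn \(\Concepts_\sigma\) or it has a \((\gamma,\eps)\)-attack of size \(T\).
\end{theorem}
\begin{proof}
Let \(T\) be as in Theorem~\ref{th:transfer}, and call a parameter \emph{good} if \(M_\sigma\) learns \(\Concepts_\sigma\) as stated and has no such attack.
Let \((a,w)\) be uniform among the pairs of nonzero vectors with \(\ip{a}{w}=0\).
In the \emph{full} case, we let \(w'\) be uniform on \(a^{\perp}\); apart from an event of probability \(1/p\), \(\sigma=([a]_1,[w]_2,[w']_2)\) is then a uniform parameter.
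In the \emph{degenerate} case, we let \(w'\) be uniform on \(\lspan(w)\).
Then \(\sigma\) is not a parameter, but the circuit \(M_\sigma\) is still defined.

In either case, for a key \(k\) and a subspace \(V\) of \(\Zp^3\), let \(P_{k,V}\) be the following distribution of examples \((X,y)\).
Draw \(x\in V\), \(y\in\{0,1\}\) and \(t_j,t_j'\in\Zp\) uniformly and independently, and let
\begin{equation}
\label{eq:hard}
m\coloneqq\ip{x}{k_0}+1-y,\qquad v_j\coloneqq k_j+\iota_j(x)k_0+t_jw+t_j'w'.
\end{equation}
This can be sampled efficiently from \(k\), \(\sigma\) and the images in \(G_1^3\) of vectors that span \(V\).
We write \(P_k\) if \(V=\lspan(a)\).
Let \(k\) be a uniform key and let \(\tilde k\coloneqq k+\xi\), where \(\xi_0,\dots,\xi_b\) are independent and uniform on \(a^{\perp}\).
For fixed \(\sigma\), we define
\begin{equation}
\acc(V)\coloneqq\Pr(h(X)=y),\qquad\dist\coloneqq E\big[\Delta_T(M_\sigma;P_k,P_{\tilde k})\big],
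\end{equation}
where, given \(k\), the hypothesis \(h\) is drawn from \(M_\sigma(P_k^n)\) and \((X,y)\) is drawn independently from \(P_{k,V}\).
We will compare the value of \(\Gamma\coloneqq\acc(\lspan(a))-\dist\) in the two cases.

First, let \(\sigma\) be a good parameter.
Under \(P_k\) the label is \(c_k(X)\), so \(\acc(\lspan(a))\ge(7/8)^2\).
Since \(w\) and \(w'\) span \(a^{\perp}\), Equation~\eqref{eq:hard} shows that \(P_{\tilde k}=P_k\).
Theorem~\ref{th:transfer}(b) then gives \(\dist\le1/100\), and so \(\Gamma>0.75\).

Next, consider the degenerate case.
We claim that, apart from an event of negligible probability over \(\sigma\),
\begin{equation}
\label{eq:step1}
\acc(\lspan(a))\le\acc(w^{\perp})+1/20.
\end{equation}
Indeed, a distinguisher can choose \(w\) and \(w'\) itself and obtain a challenge \([a]_1,[a']_1\) as in (\(*\)) for the plane \(w^{\perp}\).
This produces \(\sigma\) with the degenerate distribution.
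It estimates \(\acc(\lspan(a))-\acc(\lspan(a,a'))\) to within \(1/100\), with error probability \(2^{-\lambda}\), and accepts if the estimate exceeds \(1/40\).
If \(a'\in\lspan(a)\), this difference is zero, so acceptance has negligible probability.
If \(a'\) is uniform on \(w^{\perp}\), then \(\lspan(a,a')=w^{\perp}\) with probability \(1-1/p\).
Up to a negligible error, the distinguisher then accepts whenever Equation~\eqref{eq:step1} fails.
The claim therefore follows from DDH in \(G_1\).

We now show that, for every degenerate \(\sigma\),
\begin{equation}
\label{eq:step2}
\acc(w^{\perp})\le1/2+1/p+\dist.
\end{equation}
In the definition of \(\acc(w^{\perp})\), draw \(h\) from \(M_\sigma(P_{\tilde k}^n)\) instead, while still drawing \((X,y)\) from \(P_{k,w^{\perp}}\).
By Theorem~\ref{th:transfer}(a), applied for each \(k\) and \(\xi\), this changes the probability by at most \(\dist\).
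Since \(k\) is uniform, \(\xi\) is independent of \(\tilde k\), and hence of \((\tilde k,h,x,y)\).
Condition on the latter, and substitute \(k=\tilde k-\xi\) in Equation~\eqref{eq:hard}:
\begin{equation}
m=\ip{x}{\tilde k_0}-\ip{x}{\xi_0}+1-y,\qquad
v_j=\tilde k_j+\iota_j(x)\tilde k_0+\big(t_jw+t_j'w'-\iota_j(x)\xi_0-\xi_j\big).
\end{equation}
Because of the \(\xi_j\), the terms in parentheses are independent and uniform on \(a^{\perp}\), whatever the value of \(\xi_0\).
If \(x\notin\lspan(a)\), which has probability \(1-1/p\), then \(\ip{x}{\xi_0}\) is uniform on \(\Zp\).
In that case \(m\) is uniform and independent of the \(v_j\), so the conditional distribution of \(X\) does not depend on \(y\).
The prediction \(h(X)\) is then correct with probability exactly \(1/2\), which proves Equation~\eqref{eq:step2}.

By Equations~\eqref{eq:step1} and~\eqref{eq:step2}, \(\Gamma\le0.56\) in the degenerate case, apart from an event of negligible probability.
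Finally, consider a distinguisher that chooses \(a\) itself and obtains a challenge \([w]_2,[w']_2\) as in (\(*\)) for the plane \(a^{\perp}\).
Since it knows \(a\), it can sample \(\xi\).
It estimates \(\Gamma\) to within \(0.05\), with error probability \(2^{-\lambda}\), and accepts if the estimate exceeds \(0.65\).
In the degenerate case, it accepts with negligible probability.
In the full case, its acceptance probability is at least the fraction of good parameters, up to a negligible error.
By DDH in \(G_2\), this fraction is negligible.
\end{proof}

The parameter can be fixed once and for all if we restrict attention to uniform algorithms.
\begin{corollary}
\label{cor:fixed}
Assume SXDH, and draw a uniform parameter \(\sigma_\lambda\) for every \(\lambda\).
With probability one, the following holds.
Given \(\sigma_\lambda\), the class \(\Concepts_{\sigma_\lambda}\) can be learned in polynomial time with pure privacy and fair coins.
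However, no polynomial-time algorithm that is given \(\sigma_\lambda\) both \((1/8,1/8)\)-learns it and is \(\gamma\)-robustly \((\eps,\delta)\)-private for infinitely many \(\lambda\), for any constant \(\gamma\in(0,1)\), any \(\eps=O(\log\lambda)\) and any negligible \(\delta\).
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{th:learner}.
For the second, it suffices by monotonicity to consider rational \(\gamma\) and \(\eps=j\ln\lambda\) with \(j\) an integer.
There are countably many such values and countably many algorithms.
Negligible functions are summable, so the result follows from Theorem~\ref{th:hard} and the Borel--Cantelli lemma.
\end{proof}

\section{Replicable Learners}
\label{sec:replicable}
Many efficient learners can be made to tolerate biased coins.
A learner \(A\) is \(\eta\)-replicable \citep{ilps} if, for every target concept and distribution, two runs on independent samples with the same fair coins return different outputs with probability at most \(\eta\).
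With fair coins, replicability is known to imply privacy \citep{gkm,bun}.
To extend this to biased coins, we combine a random threshold in the style of \citet{dlmv} with a deterministic condenser, as introduced for these sources by \citet{dmoz}.

We use Theorem~1 of \citet{glz}, with blocks of one bit and with surplus output bits dropped.
It states that for every \(\gamma\in(0,1)\) there is a constant \(C\) with the following property.
For all \(N'\) and all \(\eta'\in(0,1/2]\), there is an efficiently computable map \(\mathrm{Cond}\) from \(O(N')\) bits to \(N'\) bits whose output, for every \(\gamma\)-source, is within total variation distance \(\eta'\) of a distribution with no point mass larger than \((1/\eta')^{C}2^{-N'}\).

\begin{theorem}
\label{th:replicable}
Fix \(\gamma\in(0,1)\), and let \(\alpha,\beta,\eps,\delta\in(0,1/2)\).
There are \(t=\mathrm{poly}(1/\eps)\log(1/\delta)\) and \(\eta=\beta^{O(1)}/t\) for which the following holds.
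If \(A\) is \(\eta\)-replicable and \((\alpha,\eta)\)-learns \(\Concepts\) from \(n\) examples, then there is a \(\gamma\)-robustly \((\eps,\delta)\)-private mechanism that \((\alpha,\beta)\)-learns \(\Concepts\) from \(tn\) examples, for every \(\gamma\)-source.
It runs \(A\) a total of \(t\) times and otherwise takes polynomial time.
\end{theorem}
\begin{proof}
Let \(q\coloneqq(1+\gamma)/2\), and let \(J_1\) and \(J_2\) be the smallest integers with \(q^{J_1}\le\delta\) and \(q^{J_2}\le\eps(1-q)\).
Let \(W\coloneqq(J_1+1)2^{J_2}\) and \(t\coloneqq4W+1\).
The mechanism first applies \(\mathrm{Cond}\), with \(\eta'=\beta/2\), to obtain a string \(\omega\) of coins for \(A\).
It runs \(A\) on \(t\) disjoint batches, each time with coins \(\omega\).
Let \(z\) be a most frequent output, and let \(F\) be its frequency.
It then reads a coin \(e\), a block of \(J_1\) coins, of which it counts the number \(j\) of leading ones, and a block of \(J_2\) coins, which it reads as an integer \(u<2^{J_2}\).
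It sets
\begin{equation}
\Theta\coloneqq
\begin{cases}
t-W-(j2^{J_2}+u)&\text{if }e=0,\\
t-W+1+(j2^{J_2}+u)&\text{if }e=1,
\end{cases}
\end{equation}
and returns \(z\) if \(F\ge\Theta\) and the zero function otherwise.
Note that \(t/2+1<\Theta\le t\) and that \(\Theta\) determines \((e,j,u)\).

For privacy, condition on the coins that were used for \(\omega\); the remaining coins still form a \(\gamma\)-source \(R\).
We claim that every possible value \(\vartheta\) of \(\Theta\) satisfies
\begin{equation}
\label{eq:threshold}
R(\Theta=\vartheta)\le\eps\min\{R(\Theta<\vartheta),R(\Theta>\vartheta)\}+\delta.
\end{equation}
Let \((e,j,u)\) correspond to \(\vartheta\).
If \(j=J_1\), the left-hand side is at most \(q^{J_1}\le\delta\).
Otherwise, let \(v\) be the string that consists of \(e\) followed by \(j\) ones, so that \(R(\Theta=\vartheta)\le q^{J_2}R(v)\).
If the coins start with \(v1\), then \(\Theta\) lies on one side of \(\vartheta\), and if they start with \(1-e\), it lies on the other side.
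Both events have probability at least \((1-q)R(v)\), which proves Equation~\eqref{eq:threshold}.

For two neighbors, the frequencies \(F\) and \(F'\) differ by at most one, and if either exceeds \(t/2+1\), the most frequent outputs coincide.
The two runs can thus only disagree if \(F\ne F'\) and \(\Theta=\vartheta\coloneqq\max\{F,F'\}\).
If this value of \(\Theta\) is possible, then both runs return \(z\) if \(\Theta<\vartheta\), both return zero if \(\Theta>\vartheta\), and each returns one of these two if \(\Theta=\vartheta\).
Equation~\eqref{eq:dp} therefore follows from Equation~\eqref{eq:threshold}, and it is preserved if we average over the first coins.

For accuracy, let \(f(\omega)\) be the probability that the \(t\) runs of \(A\) do not all return the same accurate hypothesis.
For uniform \(\omega\), the mean of \(f\) is at most \(t\eta\).
For a \(\gamma\)-source, it is therefore at most \(\beta/2+(2/\beta)^Ct\eta\), which equals \(\beta\) if \(\eta\coloneqq(\beta/2)^{C+1}/t\).
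If all runs agree, then \(F=t\ge\Theta\), so their common output is returned.
\end{proof}

This has three consequences.
First, efficient statistical query learners can be made replicable \citep{ilps}, so all classes that have such a learner can be learned privately and efficiently with biased coins.
Second, a finite class \(\Concepts\) can be learned replicably from a number of examples that is polynomial in \(\log|\Concepts|\), \(1/\alpha\) and \(1/\eta\) \citep{bun}.
Polynomially many examples thus suffice to learn \(\Concepts_\sigma\) with robust privacy, and the obstacle in Theorem~\ref{th:hard} is only the running time.
Third, Theorems~\ref{th:hard} and~\ref{th:replicable}, with \(\delta=2^{-\lambda}\), show that under SXDH the classes \(\Concepts_\sigma\) have no efficient replicable learner.
This extends the separation of \citet{bun} to improper, distribution-free PAC learning.

\section{Conclusion and Future Work}
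We have shown that imperfect randomness has a computational cost for private learning.
Under SXDH, there are concept classes that are efficiently learnable with pure privacy if the coins are fair, but for which an arbitrarily small constant bias defeats every efficient learner.
The reason is that robust privacy implies list stability, which allows an observer to measure statistical distances between outputs.
Some hardness assumption is to be expected here: by Theorem~\ref{th:replicable}, a separation like ours also separates privacy from replicability, and \citet{bun} show that such separations require one-way functions.

Our result for PAC learning has a limitation that the one in Section~\ref{sec:line} does not have.
The classes depend on a public parameter, which has to be well formed for Theorem~\ref{th:learner}, and the lower bound does not cover learners that receive secret advice about it, such as the vector \(a\).
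It would be interesting to remove this parameter, or to do without pairings.
We also leave open whether efficient learning with robust privacy is strictly more powerful than efficient replicable learning, and what happens if the bias vanishes with the size of the problem.

\appendix
\section{Constructing the Source}
\label{app:source}
The proof of Theorem~\ref{th:list} needs a source that strongly favors the paths along which an event never becomes likely over the paths on which it occurs, even though each single coin is only slightly biased.
\begin{lemma}
\label{lem:source}
Let \(A\subseteq\coins\), let \(d\ge1\) be an integer, let \(\theta\coloneqq2^{-d}\), and let \(\rho\in(0,1)\) satisfy \(\rho^5\ge1-\gamma\).
Then there is a function \(\hat J\colon\coins\to\{0,\dots,d\}\) such that \(g\coloneqq\rho^{\hat J}\) has the following properties:
(1) \(g=\rho^d\) on \(A\);
(2) \(g(r)=1\) if \(U(A\mid r_{\le t})<\theta/2\) for all \(t\in\{0,\dots,N\}\); and
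(3) the distribution proportional to \(g\) is a \(\gamma\)-source.
If \(A\) is decided by a circuit of size \(s\), then \(\hat J\) is computed by a circuit of size \(\mathrm{poly}(s,N,1/\theta)\).
\end{lemma}

The weight \(g\) is essentially a small negative power of a maximal function.
This is a classical way to construct doubling weights in harmonic analysis \citep{cr}.
Our version has an explicit constant and can be computed efficiently.

\begin{proof}
For a string \(v\) of length at most \(N\), let \(Y(v)\coloneqq U(A\mid v)\).
Draw \(\lceil2(N+2)/\theta^2\rceil\) independent uniform strings from \(\coins\), and let \(\hat Y(v)\) be the fraction of them that belongs to \(A\) after their first \(|v|\) bits have been replaced by \(v\).
By Hoeffding's inequality, \(|\hat Y(v)-Y(v)|>\theta/2\) has probability at most \(2e^{-(N+2)}\).
There are fewer than \(2^{N+1}\) strings \(v\), so we can fix a sample for which \(|\hat Y(v)-Y(v)|\le\theta/2\) for all \(v\).

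Call the numbers \(2^{-1},\dots,2^{-d}\) the levels.
Let \(J(v)\) be the number of levels that are at most the maximum of \(Y\) over the prefixes of \(v\), including \(v\) itself, and define \(\hat J(v)\) in the same way from \(\hat Y\).
Hardwiring the sample gives the bound on the circuit size.
For \(r\in A\) we have that \(\hat Y(r)=1\), which implies (1).
If \(Y<\theta/2\) on all prefixes of \(r\), then \(\hat Y<\theta\) on all of them, which implies (2).
Distinct levels are at least \(\theta\) apart, so we also have that \(|\hat J-J|\le1\).

To prove (3), fix a string \(v\), and let \(r\) be uniform among its extensions.
The sequence \(Y(r_{\le t})\), for \(t\ge|v|\), is a nonnegative martingale that starts at \(Y(v)\).
The levels that are not counted in \(J(v)\) exceed \(Y(v)\) and increase by factors of two.
By Doob's maximal inequality, they are reached with probabilities of at most \(1,1/2,1/4,\dots\), so \(E[J(r)\mid v]\le J(v)+2\).
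Using \(J(r)\ge J(v)\), \(|\hat J-J|\le1\) and Jensen's inequality, we get
\begin{equation}
\label{eq:sandwich}
\rho^{J(v)+3}\le E[g(r)\mid v]\le\rho^{J(v)-1}.
\end{equation}
Now let \(|v|<N\) and \(e\in\{0,1\}\).
Since \(Y(ve)\le2Y(v)\), at most one new level is reached in this step, so \(J(ve)\in\{J(v),J(v)+1\}\).
By Equation~\eqref{eq:sandwich}, applied to \(v0\) and \(v1\), both \(E[g\mid v0]\) and \(E[g\mid v1]\) lie between \(\rho^{J(v)+4}\) and \(\rho^{J(v)-1}\).
For the distribution \(R\) proportional to \(g\), the smaller of \(R(v0)\) and \(R(v1)\) is therefore at least \(\rho^5\ge1-\gamma\) times the larger.
The larger is at least \(R(v)/2\), so \(R\) is a \(\gamma\)-source.
\end{proof}

\end{document}
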